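# On the Latent Dimension of Training in Imagination

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bounds on the return error of a world model require $\gamma L<1$, where $L$ is the Lipschitz constant of the closed-loop latent dynamics. Timor et al. (2026) propose representations that lower $L$, and leave open the regime in which the condition fails. We determine whether a representation can restore the condition, and at what cost. Let $H=1/(1-\gamma)$. First, every Lipschitz system, however unstable, has an exact Euclidean representation of dimension $O(H^3)$ in which the condition holds for all policies of bounded Lipschitz constant at once. Second, this is optimal up to a factor $\log H$ for every smooth system with a controllable equilibrium and a locally nonconstant reward, once the policy class contains simple feedback laws of sufficient gain. The lower bound allows approximate models, discontinuous encoders and unlimited memory. Third, a memoryless representation that makes the bound informative cannot straighten trajectories: it turns uniform straight-line motion into a zigzag with turns of about $120^\circ$.

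## 1 Introduction

A world model encodes experience as a latent vector, advances that vector with a learned map, and reads rewards off the result. Agents such as Dreamer (Hafner et al., 2025) improve their policy on these latent rollouts, so one encoder must serve many policies.

The standard guarantee for this procedure bounds the return error by the one-step errors of the model (Asadi et al., 2018; Gelada et al., 2019; Timor et al., 2026). It applies only if latent distances grow by a factor below $1/\gamma\approx1+1/H$ per step. At long horizons this excludes unstable closed loops in their physical coordinates. Timor et al. (2026) therefore identify small Lipschitz constants as a goal for representation learning, and relate that goal to temporal straightening (Wang et al., 2026).

Their proposal raises three questions. Can a representation always lower the constant far enough? How large must the latent space be? Does lowering the constant help or hinder straightening?

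**Our contribution.** This paper answers these questions for deterministic systems.

1. **Existence.** Theorem 1 restores $\gamma L<1$ in dimension $O(H^3)$, with an encoder that does not depend on the dynamics beyond their Lipschitz constant. It rests on a new dimension bound for nearly isometric snowflake embeddings (Theorem 2).
2. **A cubic law.** Theorem 3 proves that dimension $\Omega(H^3/\log H)$ is necessary, even for encoders of the whole history. Theorem 4 shows that the two bounds hold together for each locally controllable system, and not only in the worst case.
3. **Straightening.** Corollary 1 shows that a small Lipschitz constant drives the curvature loss of a memoryless encoder to $3/2$. Straight trajectories have loss $0$.
4. **Cheaper alternatives.** Proposition 1 reduces the dimension to $O(H\log H)$ if the policy is fixed, or if latent distances are measured in the maximum norm.

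**Notation.** The state space $\mathcal S\subset\mathbb R^{d_s}$ is compact and the action space is $\mathcal A\subset\mathbb R^{d_a}$. The dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$ and the reward $r$ are $L_f$- and $L_r$-Lipschitz for the distance $\|s-s'\|+\|a-a'\|$. The class $\Pi$ consists of $L_\pi$-Lipschitz policies. Put $f_\pi(s)=f(s,\pi(s))$ and $r_\pi(s)=r(s,\pi(s))$. Each $f_\pi$ is $\Lambda$-Lipschitz, where $\Lambda=\max\{2,L_f(1+L_\pi)\}$.

A *history* $h$ is a finite state-action trajectory of $f$, and $s(h)$ is its last state. We write $h\pi$ for its extension by one step of $\pi$. A set has *doubling dimension* at most $d\ge1$ if each of its balls is covered by $2^d$ balls of half the radius. For $\mathcal S$ one can always take $d=O(d_s)$. Norms are Euclidean, and $c,C$ are positive absolute constants, unless stated otherwise.

## 2 Related work

Return-error bounds descend from the simulation lemma of Kearns and Singh (2002). Asadi et al. (2018) give a Lipschitz version, Gelada et al. (2019) formulate it in a latent space, and Timor et al. (2026) use it to compare representations. Without contraction, value functions are in general only Hölder continuous (Maran et al., 2023), and Lipschitz analyses of regret can be exponential in the horizon (Curi et al., 2020). Unlike these works, Theorem 4 quantifies what it takes for a representation to satisfy the hypothesis.

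The classical obstruction to a small Lipschitz constant is Kushnirenko's inequality, which bounds topological entropy by dimension times $\log L$. Roth and Roth (2018) prove converses for certain single maps, using abstract metrics. This volume argument forces a dimension only linear in $H$. Unlike it, Theorem 3 uses inner products and the freedom to change the policy, and gains two further powers of $H$.

The *snowflake* metric $\|x-y\|^\alpha$ embeds isometrically in Hilbert space (Schoenberg, 1938). On doubling sets it embeds in finite dimension with bounded distortion (Assouad, 1983; Naor and Neiman, 2012). Bartal et al. (2011) and Gottlieb and Krauthgamer (2015) achieve distortion $1+\epsilon$, and Har-Peled and Mendel (2006) do so in the maximum norm. We borrow the localized Gaussian kernels and the use of the local lemma from this literature. Unlike the Euclidean bounds known to us, which grow at least as $\epsilon^{-3}$, Theorem 2 has the Johnson–Lindenstrauss exponent $\epsilon^{-2}$.

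Our lower bound uses the tensor-power inequality of Welch (1974), which also underlies the bound of Alon (2009) on nearly orthogonal vectors. The use of positive definite kernels to exploit one-sided constraints comes from the theory of spherical codes (Kabatiansky and Levenshtein, 1978). Unlike in those settings, near orthogonality is not assumed here and has to be derived from the dynamics.

## 3 Representations that restore the contraction condition

When does a representation support a return-error bound? The following definition records what the usual argument needs.

**Definition 1 (latent model and certified error).** A *latent model* of dimension $k$ consists of a map $\phi$ from histories to $\mathbb R^k$ and constants $L,R,\varepsilon_{\rm dyn},\varepsilon_{\rm rew}\ge0$ with $\gamma L<1$. For each $\pi\in\Pi$ there must be an $L$-Lipschitz map $g_\pi:\mathbb R^k\to\mathbb R^k$ and an $R$-Lipschitz function $\hat r_\pi:\mathbb R^k\to\mathbb R$ such that, for all histories $h$,

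$$\|g_\pi(\phi(h))-\phi(h\pi)\|\le\varepsilon_{\rm dyn},\qquad|\hat r_\pi(\phi(h))-r_\pi(s(h))|\le\varepsilon_{\rm rew}.$$

The model is *memoryless* if $\phi(h)$ depends only on $s(h)$. Its *certified error* is

$$\mathcal E=\varepsilon_{\rm rew}+\frac{\gamma R\,\varepsilon_{\rm dyn}}{1-\gamma L}.$$

Let $k^*(H,\eta)$ be the least dimension of a latent model with $\mathcal E\le\eta$.

After $t$ steps, an imagined rollout is within $\varepsilon_{\rm dyn}\sum_{i<t}L^i$ of the encoded true rollout. Summing over $t$ shows that the two returns differ by at most $H\mathcal E$. This is Lemma 1 of Timor et al. (2026) in latent space, with $L$ and $R$ in place of their $L_f(1+L_\pi)$ and $L_r(1+L_\pi)$. Returns have size $O(H)$, so the bound is informative when $\mathcal E$ is small compared with the range of the reward.

**Theorem 1 (Contraction can always be restored).** If $\mathcal S$ has doubling dimension at most $d$, there is a memoryless latent model with $\varepsilon_{\rm dyn}=\varepsilon_{\rm rew}=0$ and

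$$k\le C\,d\,H^2(H\log\Lambda+\log d).$$

It satisfies $1-\gamma L\ge1/(4H)$ and $R\le L_r(1+L_\pi)\max\{1,\operatorname{diam}\mathcal S\}$. Its encoder is continuous and injective, and depends only on $\mathcal S$, $\Lambda$ and $H$.

The encoder is supplied by the next result.

**Theorem 2 (Nearly isometric snowflakes).** Let $V$ be a compact subset of a Euclidean space with doubling dimension at most $d$, and let $\alpha,\epsilon\in(0,1/2]$. There is a map $\phi:V\to\mathbb R^k$ with

$$k\le\frac{Cd}{\epsilon^2}\Big(\frac1\alpha+\log\frac d\epsilon\Big),\qquad\|x-y\|^\alpha\le\|\phi(x)-\phi(y)\|\le(1+\epsilon)\|x-y\|^\alpha .$$

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 1.* Apply Theorem 2 to $\mathcal S$ with $\epsilon=1/(4H)$ and $\alpha=\epsilon/\log\Lambda$. On $\phi(\mathcal S)$, the map $\phi\circ f_\pi\circ\phi^{-1}$ has Lipschitz constant at most $(1+\epsilon)\Lambda^\alpha\le e^{1/(2H)}=:L$. The function $r_\pi\circ\phi^{-1}$ has constant at most $L_r(1+L_\pi)(\operatorname{diam}\mathcal S)^{1-\alpha}$. Kirszbraun's theorem extends both to $\mathbb R^k$ with the same constants. Finally, $\gamma L\le e^{-1/(2H)}\le1-1/(4H)$. ∎

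## 4 The minimal latent dimension for a return-error bound

A feedback policy can treat two nearby states differently. The lower bound uses only this ability. Below, a ball $\mathcal B\subset\mathcal S$ is a closed Euclidean ball in an affine subspace of some dimension $d_{\mathcal B}\ge1$.

**Definition 2 (steerability).** The ball $\mathcal B$ is *$(m,Q)$-steerable* if, whenever $x,y,x',y'\in\mathcal B$ and $\|x'-y'\|\le Q\|x-y\|$, some sequence of $m$ policies from $\Pi$, each used for one step, carries $x$ to $x'$ and $y$ to $y'$. We call this a *move*. The ball is *consistently* steerable if one state-action trajectory can be assigned to each pair of endpoints so that all moves follow the assigned trajectories.

A very small policy class suffices. A *ramp* is a policy of the form

$$s\mapsto a+\operatorname{clip}_{[0,1]}(\langle w,s\rangle+w_0)\,(a'-a),$$

where the segment $[a,a']$ lies in $\mathcal A$. A *controllable equilibrium* is an interior point $(s_*,a_*)$ with $f(s_*,a_*)=s_*$, near which $f$ is $C^1$, and at which $A=\partial_sf$ and $B=\partial_af$ satisfy $\operatorname{rank}[B,AB,\dots,A^{d_s-1}B]=d_s$.

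**Lemma 1 (Controllability gives steerability).** Let $(s_*,a_*)$ be a controllable equilibrium and let $Q\ge2$. There are a constant $K$ and a $d_s$-dimensional ball $\mathcal B$ centered at $s_*$ with the following property. If $\Pi$ contains all $K$-Lipschitz ramps, then $\mathcal B$ is $(2d_s,Q)$-steerable, and each radial segment of $\mathcal B$ is consistently $(2d_s,Q)$-steerable.

*Proof.* See Appendix A.2. ∎

We say that $\mathcal B$ has *reward gap* $\Delta>0$ if $r_\pi(x_0)-r_\pi(y_0)=\Delta$ for some $x_0,y_0\in\mathcal B$ and $\pi\in\Pi$.

**Theorem 3 (Lower bound with unlimited memory).** Let $\mathcal B$ be consistently $(m,Q)$-steerable, with $Q\ge128$ and reward gap $\Delta$. If $H\ge Cm$, then

$$k^*(H,\Delta/16)\ \ge\ c\,d_{\mathcal B}\log Q\cdot\frac{(H/m)^3}{\log(H/m)}.$$

*Proof.* See Appendices A.3 and A.4. ∎

**Theorem 4 (The cubic law).** Let $(s_*,a_*)$ be a controllable equilibrium, and suppose that $r(\cdot,a_*)$ is not constant on any neighborhood of $s_*$. There are $K,\eta_0>0$ such that, if $\Pi$ contains all $K$-Lipschitz ramps, then

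$$c_1\frac{H^3}{\log H}\le k^*(H,\eta)\le C_1H^3$$

for all $\eta\in[0,\eta_0]$ and all large $H$. The constants $c_1,C_1>0$ depend only on $d_s$ and $\Lambda$.

*Proof.* The upper bound is Theorem 1. Apply Lemma 1 with $Q=128$. Some radial segment has a reward gap $\Delta$ for the constant policy $a_*$, which is a ramp. Theorem 3 on that segment gives the lower bound with $\eta_0=\Delta/16$. ∎

**Why the exponent is three.** For a memoryless encoder the mechanism is easy to outline. Two states at distance $e^{-cH}$ can be steered far apart in $O(H)$ steps, during which their latent distance grows by only a constant factor. So there are $N=e^{cH}$ tiny, well separated displacements whose latent images have constant length.

Pairs at comparable distances can be steered to one another, so their latent distances agree up to a factor $1+O(1/H)$. By polarization, the $N$ latent displacements have inner products $O(1/H)$. Such vectors need dimension about $H^2\log N$. With memory, latent distances are no longer determined by the current states, and the proof replaces this step by an extremal choice of history.

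**State dimension and gain.** The bounds also match in the remaining parameters. Let $\mathcal S=\mathcal A$ be the unit ball of $\mathbb R^{d_s}$, let $f(s,a)=a$, and let the reward be the first state coordinate. Let $\Pi$ contain all $L_\pi$-Lipschitz policies, where $L_\pi\ge128$. Then $\mathcal S$ is consistently $(1,L_\pi)$-steerable. For $\eta\le1/8$ and $H\ge C+\log d_s$, Theorems 1 and 3 give

$$c\,d_s\log L_\pi\cdot\frac{H^3}{\log H}\le k^*(H,\eta)\le C\,d_s\log L_\pi\cdot H^3 .$$

## 5 Temporal straightening and cheaper representations

For consecutive latent states $z_0,z_1,z_2$, the curvature loss of Wang et al. (2026) is one minus the cosine of the angle between $z_1-z_0$ and $z_2-z_1$. Timor et al. (2026) bound it using the Lipschitz constant of the latent *velocity*. The constant in the return-error bound is that of the latent *dynamics*, and lowering it has the opposite effect.

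**Corollary 1 (Small Lipschitz constants force curvature).** Let $\mathcal B$ be $(m,Q)$-steerable with $Q\ge2$ and reward gap $\Delta$, and let $H\ge8m$. Consider a memoryless latent model, of any dimension, with $\mathcal E\le\Delta/16$. Suppose the three distances between $s_0,s_1,s_2\in\mathcal B$ are within a factor $Q$ of each other and are at least $Q^{-\lfloor H/(8m)\rfloor}\operatorname{diam}\mathcal B$. Then the curvature loss of $\phi(s_0),\phi(s_1),\phi(s_2)$ is

$$\tfrac32+O(m/H).$$

*Proof.* See Appendix A.3. ∎

The hypothesis covers uniform motion along a line in $\mathcal B$, unless the steps are exponentially short.

The cubic cost requires both a shared encoder and Euclidean geometry.

**Proposition 1 (Two ways to nearly linear dimension).**

(a) If $\Pi=\{\pi\}$ and $\eta>0$, then $k^*(H,\eta)\le2+2H\log(1+4H\|r_\pi\|_\infty/\eta)$.

(b) If $\mathbb R^k$ carries the maximum norm in Definition 1, then $k^*(H,0)=O(H\log H)$ as $H\to\infty$, with a constant depending only on $d$ and $\Lambda$.

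*Proof.* See Appendix A.5. ∎

## 6 Discussion

The lower bound concerns what a global Lipschitz bound can certify. A small model may be accurate without admitting such a bound. The theorem shows that Euclidean Lipschitz control, for example by spectral normalization, cannot explain that accuracy below dimension about $H^3$ when the policy class can steer. Proposition 1 suggests controlling the maximum norm instead.

The factor $\log H$ between our bounds remains. The same factor separates the bound of Alon (2009) from random constructions of nearly orthogonal vectors. We have not treated stochastic dynamics or optimized the constants, and Corollary 1 is proved only for memoryless encoders.

## A Full proofs

### A.1 Proof of Theorem 2

We use doubling only through the following packing bound, which passes to subsets:

> For $D\ge1$, a ball of radius $D\sigma$ centered in $V$ contains at most $(4D)^d$ points of any $\sigma$-separated subset of $V$.

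It suffices to treat finite $V$. The general case follows by a diagonal argument over finite subsets with dense union, and then by continuity. For each $\sigma>0$ fix a maximal $\sigma$-separated set $\mathcal N(\sigma)\subset V$.

**Step 1: a localized Hilbert embedding.** Put $\kappa=16d/\sqrt\epsilon$. For $\rho\in[2^i,2^{i+1})$ let $\sigma=\kappa2^{i+1}$, and define

$$w_o(x)=\exp\big(-2d\min\{\|x-o\|/\sigma,3\}\big)-e^{-6d},\qquad o\in\mathcal N(\sigma).$$

Regard $w(x)$ as a vector in $\mathbb R^V$, and set $p_\rho(x)=w(x)/\|w(x)\|$. This unit vector is supported on points $o$ within $6\kappa\rho$ of $x$.

The nearest net point gives $\|w(x)\|\ge e^{-2d}/2\ge4^de^{-6d}$. Suppose that $\zeta=2d\|x-y\|/\sigma\le1$. Then $|w_o(x)-w_o(y)|\le2\zeta(w_o(x)+e^{-6d})$, and at most $16^d$ of these differences are nonzero. Hence $\|w(x)-w(y)\|\le4\zeta\|w(x)\|$, and

$$\|p_\rho(x)-p_\rho(y)\|\le8\zeta\le\sqrt\epsilon\,\|x-y\|/\rho .$$

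The last display is trivial for $\zeta>1$.

Choose unit vectors $G_\rho(x)\in\mathbb R^V$, continuous in $\rho$, whose inner products are $\exp(-\|x-y\|^2/\rho^2)$. Set $\psi_\rho=G_\rho\otimes p_\rho$. With $\nu=\|x-y\|^2/\rho^2$,

$$\|\psi_\rho(x)-\psi_\rho(y)\|^2=2(1-e^{-\nu})+e^{-\nu}\|p_\rho(x)-p_\rho(y)\|^2 .$$

Since $\nu e^{-\nu}\le1-e^{-\nu}$, this lies between $2(1-e^{-\nu})$ and $(2+\epsilon)(1-e^{-\nu})$.

Let $d\mu=\frac{\alpha}{\Gamma(1-\alpha)}\rho^{2\alpha-1}d\rho$, so that $\int_0^\infty2(1-e^{-\delta^2/\rho^2})\,d\mu=\delta^{2\alpha}$. Define

$$U(x,y)=(\psi_\rho(x)-\psi_\rho(y))_{\rho>0}\in L^2(\mu;\mathbb R^V\otimes\mathbb R^V).$$

Then $U(x,y)+U(y,z)=U(x,z)$ and

$$\|x-y\|^{2\alpha}\le\|U(x,y)\|^2\le(1+\epsilon)\|x-y\|^{2\alpha}.\tag{1}$$

Because $\Gamma(1-\alpha)\ge1$, the range $\rho<\rho_0$ contributes at most $2\rho_0^{2\alpha}$ to this squared norm. The range $\rho>\rho_1$ contributes at most $2\|x-y\|^2\rho_1^{2\alpha-2}$.

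**Step 2: approximating each difference.** Let $\ell=\lceil2/\alpha+\log_2\kappa\rceil$ and $M=2^\ell$. Then $M\ge\kappa\ge16$ and $M^{1-\alpha}\ge M^\alpha\ge4$. Put $t^*=|V|^2$.

Fix a pair with $2^j\le\|x-y\|<2^{j+1}$, and let $u=2^{-\alpha j}U(x,y)$, so that $1\le\|u\|\le2$. Let $x_t,y_t$ be nearest points to $x,y$ in $\mathcal N(2^jM^{-t})$. Set $u_0=0$ and $u_{t^*}=u$. For $0<t<t^*$ set

$$u_t=2^{-\alpha j}\,U(x_t,y_t)\,\mathbf 1\{2^jM^{-t}\le\rho\le2^jM^t\}.$$

Equation (1) and the two tail bounds give

$$\|u-u_t\|\le9\cdot4^{-t}.\tag{2}$$

Call $\operatorname{span}(u_1,\dots,u_t)$ a *space of level $t$*. For $t<t^*$ we index it by $(j,x_1,y_1,\dots,x_t,y_t)$, and for $t=t^*$ by the pair $(x,y)$.

We claim that a space of level $t$ is orthogonal to all but at most $tM^{16dt'}$ spaces of level $t'$. Each level has at most $t^*$ spaces, so the claim is clear if $t$ or $t'$ equals $t^*$.

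Otherwise, fix a pair $(x,y)$ producing the first space. Its vectors are supported on coordinates $(\rho,o)$ with $2^jM^{-t}\le\rho\le2^jM^t$ and with $o$ within $7\kappa\rho$ of $x$ or $y$. Suppose a space with index $(j',x'_1,y'_1,\dots)$ meets this support. Then $|j-j'|\le\ell(t+t')$. Moreover, $x'_1$ and $y'_1$ both lie within $2^{j'}M^{t'+2}$ of $x$, or both lie within that distance of $y$. Each later $x'_{i+1}$ has at most $(8M)^d$ possibilities given $x'_i$, and likewise for $y'_{i+1}$. The number of such indices is therefore at most

$$(2\ell(t+t')+1)\cdot2\,(4M^{t'+3})^{2d}\,(8M)^{2d(t'-1)}\le tM^{16dt'} .$$

**Step 3: a random projection.** Let $P$ be a Gaussian linear map, with entries of variance $1/k$, from the finite-dimensional span of all these spaces to $\mathbb R^k$. A space of level $t$ is *bad* if it contains a vector $v$ with $|\|Pv\|^2-\|v\|^2|>\epsilon t\|v\|^2$.

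Use a $1/4$-net of its unit sphere and the bound $\Pr(|\chi_k^2/k-1|>a)\le2e^{-k\min(a,a^2)/8}$. The space is bad with probability at most $2\cdot9^te^{-k\epsilon^2t/32}$. This event is independent of the family of events attached to all spaces orthogonal to it.

The Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) states the following. Suppose each of finitely many events is independent of the family of its non-neighbors. If there are weights $\omega_i\in[0,1)$ such that event $i$ has probability at most $\omega_i\prod_{j\sim i}(1-\omega_j)$, then with positive probability no event occurs.

Give each space of level $t$ the weight $M^{-17dt}$. By Step 2 its neighbors have total weight at most $t/15$, so the product is at least $e^{-t}$. The hypothesis therefore holds for $k=\lceil Cd\ell/\epsilon^2\rceil$. Fix a map $P$ with no bad space.

**Step 4: summation.** Write $u=\sum_tv_t$ with $v_t=u_t-u_{t-1}$. By (2), $\|v_t\|\le45\cdot4^{-t}$. On a space of level $t$, the symmetric form $\langle Pv,Pv'\rangle-\langle v,v'\rangle$ has norm at most $\epsilon t$. Thus

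$$\big|\|Pu\|^2-\|u\|^2\big|\le\epsilon\sum_{t,t'}\max(t,t')\|v_t\|\|v_{t'}\|\le C\epsilon\|u\|^2 .$$

Fix $x_*\in V$ and set $\phi(x)=PU(x,x_*)$. By (1), $\|\phi(x)-\phi(y)\|^2=(1+O(\epsilon))\|x-y\|^{2\alpha}$. Replacing $\epsilon$ by a small constant multiple of itself and rescaling $\phi$ proves the theorem. ∎

### A.2 Proof of Lemma 1

Move the equilibrium to the origin and put $m=2d_s$. We first find a trajectory of the linearization $e_{t+1}=Ae_t+Bw_t$ with $e_0=e_m=0$ and $e_t\ne0$ for all $0<t<m$. Trajectories with zero endpoints form a vector space, so it suffices to treat each $t$ separately and take a generic linear combination.

- If $t\le d_s$, reach any nonzero state at time $t$, and return to zero in the remaining $m-t\ge d_s$ steps.
- If $t>d_s$, choose $e\ne0$ with $Ae\in\operatorname{range}B$, which is possible because $B\ne0$. Reach $e$ at time $t$, go to zero in one step, and stay there.

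Let $w^\circ$ be the control sequence of the resulting trajectory.

Let $F(x,u)$ be the state reached from $x$ by the nonlinear system under a sequence $u$ of $m$ actions. The derivative $\partial_uF(0,0)$ has a right inverse $P$, and it annihilates $w^\circ$. Apply the implicit function theorem to $F(x,\lambda w^\circ+P\omega)=x'$, solving for $\omega$. This gives a $C^1$ control sequence $u(x,x',\lambda)$ that carries $x$ to $x'$. Its intermediate states $X_t(x,x',\lambda)$ satisfy $\partial_\lambda X_t(0)=e_t$.

Consider two triples $(x,x',\lambda)$ and $(y,y',\tilde\lambda)$ in a small convex neighborhood of zero, with states $X_t,Y_t$ and controls $u,\tilde u$. For constants $c_0,C_0>0$ depending on the system, and for $0<t<m$,

$$\|X_t-Y_t\|\ge c_0|\lambda-\tilde\lambda|-C_0(\|x-y\|+\|x'-y'\|),$$

$$\|u-\tilde u\|\le C_0(|\lambda-\tilde\lambda|+\|x-y\|+\|x'-y'\|).$$

Let $M=(1+C_0(1+Q))/c_0$ and $K=C_0(M+1+Q)$. Suppose that $\|x'-y'\|\le Q\|x-y\|$ and $|\lambda-\tilde\lambda|=M\|x-y\|$. Then

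$$\|u_t-\tilde u_t\|\le K\|x-y\|\le K\|X_t-Y_t\|\qquad(0\le t<m).$$

Hence a $K$-Lipschitz ramp takes the value $u_t$ at $X_t$ and the value $\tilde u_t$ at $Y_t$.

In a sufficiently small ball, take $\lambda=0$ and $\tilde\lambda=M\|x-y\|$. This proves steerability. On a radial segment, take $\lambda=M\|x\|$ and $\tilde\lambda=M\|y\|$ instead. Each trajectory then depends only on its own endpoints. ∎

### A.3 Latent distances under steering, and proof of Corollary 1

Write $D(h,h')=\|\phi(h)-\phi(h')\|$ and $n=\lfloor H/(8m)\rfloor$.

**Lemma 2.** Let $\mathcal B$ be $(m,Q)$-steerable with $Q\ge2$ and reward gap $\Delta$. Let $H\ge8m$ and $\mathcal E\le\Delta/16$. After rescaling the latent space, the following holds. If $h,h'$ end at points of $\mathcal B$ at distance at least $Q^{-n}\operatorname{diam}\mathcal B$, then $D(h,h')\ge1/2$, and any move multiplies $D(h,h')$ by at most $e^{6m/H}$.

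*Proof.* Histories ending at the points $x_0,y_0$ of the reward gap satisfy $RD\ge\Delta-2\varepsilon_{\rm rew}\ge\Delta/2$. Rescale so that $R=\Delta/2$, which does not change $\mathcal E$. All such pairs then have $D\ge1$. Since $\gamma\ge1/2$, the bound on $\mathcal E$ gives $4\varepsilon_{\rm dyn}\le1-\gamma L$.

One step of a common policy changes $D$ to some $D'\le LD+2\varepsilon_{\rm dyn}$. If $L<1$, steering $(x_0,y_0)$ to itself repeatedly gives $1\le2\varepsilon_{\rm dyn}/(1-L)$. So $1-L\le2\varepsilon_{\rm dyn}$ in all cases, and

$$4\varepsilon_{\rm dyn}\le1/H+\gamma(1-L)\le1/H+2\varepsilon_{\rm dyn}.$$

Thus $2\varepsilon_{\rm dyn}\le1/H$. Also $L<1/\gamma\le1+2/H$, so $1+D'\le(1+2/H)(1+D)$. A move therefore multiplies $1+D$ by at most $e^\beta$, where $\beta=2m/H$.

The given pair can be steered to $(x_0,y_0)$ in $n$ moves. Hence $2\le e^{1/4}(1+D)$, which gives $D\ge1/2$. After one move the latent distance is at most

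$$D+(e^\beta-1)(1+D)\le D\big(1+3(e^\beta-1)\big)\le e^{3\beta}D.\qquad∎$$

*Proof of Corollary 1.* Each of the three pairs of states can be steered to each of the others in one move. By Lemma 2, the sides of the latent triangle are nonzero and agree up to a factor $e^{6m/H}$. By the law of cosines, the cosine between the two consecutive displacements is $-1/2+O(m/H)$. ∎

### A.4 Proof of Theorem 3

We reduce the theorem to a statement about trees. Call the elements of $\mathcal T=\{1,\dots,b\}^n$ *leaves*, and let $\tau(x,y)$ be the length of the longest common prefix of two leaves. For nonempty sequences $h,h'$ of leaves, let $\tau(h,h')$ be $\tau$ of their last entries. Write $hx$ for $h$ followed by $x$.

**Lemma 3.** Let $b\ge2$ be even, let $n\ge C$, and put $\lambda=1+2/n$. Let $z$ map nonempty finite sequences of leaves to $\mathbb R^k$. Suppose that, whenever $\tau(h,h')<n$,

1. $\|z(h)-z(h')\|\ge1/2$, and
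2. $\|z(hx)-z(h'y)\|^2\le\lambda\|z(h)-z(h')\|^2$ for all leaves with $\tau(x,y)\ge\tau(h,h')-2$.

Then $k\ge c\,n^3\log b/\log n$.

*Theorem 3 from Lemma 3.* Center $\mathcal B$ at the origin and let $\rho$ be its radius. Put $\theta=(Q/2)^{1/3}\ge4$ and $n=\lfloor H/(8m)\rfloor$. Standard packing bounds give points $\xi_1,\dots,\xi_b$ in the unit ball of $\mathbb R^{d_{\mathcal B}}$, pairwise at least $4/\theta$ apart, with $b$ even and $\log b\ge c\,d_{\mathcal B}\log Q$. Place the leaf $x$ at

$$\tfrac34\rho\sum_{i=1}^n\theta^{1-i}\xi_{x_i}\in\mathcal B .$$

Two leaves with $\tau=t<n$ are then at distance between $\rho\theta^{-t-1}$ and $2\rho\theta^{-t}$. Distinct leaves are at least $Q^{-n}\operatorname{diam}\mathcal B$ apart. The transitions in condition 2 expand distance by at most $2\theta^3=Q$, so they are moves.

By consistency, a sequence of leaves determines a history. Let $z$ be its encoding. Lemma 2 gives both conditions, because $e^{12m/H}\le e^{3/(2n)}\le\lambda$ for $n\ge3$. Lemma 3 now gives the theorem. ∎

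*Proof of Lemma 3.* Expectations are over uniform leaves, and $x_{\le t}$ is the prefix of $x$ of length $t$.

**Step 1: an extremal history.** Define the conditional variances

$$v_t(h)=\mathbb E\,\big\|z(hx)-\mathbb E[z(hx)\mid x_{\le t}]\big\|^2,\qquad\Psi(h)=\sum_{t=0}^{n-1}v_t(h).$$

The $v_t$ are nonincreasing in $t$, and we set $v_t=0$ for $t\ge n$.

If $x,y$ are independent given a common uniform prefix of length $t$, then $\mathbb E\|z(hx)-z(h'y)\|^2\ge v_t(h)+v_t(h')$. Condition 2 therefore gives

$$v_t(h)+v_t(h')\le\lambda\|z(h)-z(h')\|^2\quad\text{if }\tau(h,h')<n\text{ and }t\ge\max\{0,\tau(h,h')-2\}.\tag{3}$$

By condition 1, $\inf\Psi>0$. Rescale $z$ so that $\inf\Psi=n$. We will not use condition 1 again. Now $v_0\ge1$ everywhere.

Any pair with $\tau<n$ can be extended, in at most $n-1$ uses of condition 2, to a pair with $\tau=0$. By (3),

$$\|z(h)-z(h')\|^2\ge2\lambda^{-n}\ge1/4\quad\text{if }\tau(h,h')<n.\tag{4}$$

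Fix $h$ with $\Psi(h)\le n+1$. Write $z_x=z(hx)$, $v_t=v_t(h)$ and $p_t(x)=v_t(hx)/\lambda$. For all leaves $x,y$, including $x=y$,

$$\sum_{t<n}p_t(x)\ge n-2,\qquad\|z_x-z_y\|^2\ge p_{\tau(x,y)}(x)+p_{\tau(x,y)}(y).\tag{5}$$

We also need a bound on $\mathbb Ep_0$. For $t<n$,

$$\tfrac12\mathbb E\big[\|z_x-z_y\|^2\mid\tau(x,y)=t\big]=v_t+\frac{v_t-v_{t+1}}{b-1}\le2v_t-v_{t+1}.$$

Averaging (3) thus yields $\mathbb Ep_{\max\{t-2,0\}}\le2v_t-v_{t+1}$. The case $t=n-1$ gives $\mathbb Ep_{n-3}\le2(n+1)/n\le3$. Summing over $2\le t\le n-1$ gives

$$n-8\le\sum_{t=0}^{n-3}\mathbb Ep_t\le\Psi(h)-v_0-v_1+v_2\le n+1-v_0 .$$

So $v_0\le9$, and the case $t=0$ gives $\mathbb Ep_0\le18$.

**Step 2: the distance bound in (5) is nearly tight at most levels.** Put

$$c_t(x)=\mathbb E[z_x\mid x_{\le t}],\qquad\sigma_t(x)=\|z_x-c_t(x)\|^2-p_t(x),$$

$$\delta_t(x)=\sum_{i\ge1}2^{-i/4}\big(p_t(x)-p_{t+i}(x)\big)\ge0 .$$

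The choice of $h$ and (5) give $\sum_{t<n}\mathbb E\sigma_t\le3$. Telescoping gives $\sum_{t<n}\mathbb E\delta_t\le\mathbb Ep_0\sum_ii\,2^{-i/4}\le C$.

Fix $t<n$ and let $\zeta=\sigma_t+\mathbb E[\sigma_t\mid x_{\le t}]$. If $y$ is uniform among the leaves with prefix $x_{\le t}$, then

$$\zeta(x)=\mathbb E_y\big[\|z_x-z_y\|^2-p_t(x)-p_t(y)\big].$$

Given either leaf, $\tau(x,y)=t+i$ has probability at most $2^{-i}$. By (5), the negative part of $\zeta$ has mean at most $2\mathbb E\delta_t$. Hence $\mathbb E|\zeta|\le2\mathbb E\sigma_t+4\mathbb E\delta_t$. Since $\sigma_t=\zeta-\frac12\mathbb E[\zeta\mid x_{\le t}]$, we obtain $\mathbb E|\sigma_t|\le3\mathbb E\sigma_t+6\mathbb E\delta_t$. Therefore

$$\sum_{t<n}\mathbb E\big(|\sigma_t|+\delta_t\big)\le C.\tag{6}$$

Match each leaf $x$ with a twin $x^*$ that differs from it only in the last digit. Call a level $t<n$ *good* for $x$ if $|\sigma_t|+\delta_t\le C_2/n$ at both $x$ and $x^*$. Choose the absolute constant $C_2$ large. By (6) and Markov's inequality, at least half of the leaves have at most $n/100$ levels that are not good.

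There are at most $2^{0.09n}$ sets of at most $n/100$ levels. So, for $n\ge100$, there is a set $E$ of at least $b^{0.9n}$ leaves that share the same set of at least $0.99n$ good levels.

Let $t$ be such a level, and let $x,y\in E$ have $\tau(x,y)=t+i$ with $i\ge0$. The leaves $x,x^*,y,y^*$ share the center $\bar z=c_t(x)$. For $x'\in\{x,x^*\}$ and $y'\in\{y,y^*\}$ we have $\tau(x',y')\le t+i+1$. Polarization and (5) give

$$2\langle z_{x'}-\bar z,z_{y'}-\bar z\rangle\le\sum_{w=x',y'}\big(\sigma_t(w)+p_t(w)-p_{t+i+1}(w)\big)\le\frac{4C_2\,2^{i/4}}n .$$

Set $\mu_x=(z_x+z_{x^*})/2-c_t(x)$ and $u_x=(z_x-z_{x^*})/2$. Average the last inequality over $(x,y),(x^*,y^*)$, and separately over $(x,y^*),(x^*,y)$. The two results together say that

$$\langle\mu_x,\mu_y\rangle+|\langle u_x,u_y\rangle|\le\frac{2C_2\,2^{i/4}}n .\tag{7}$$

By (4), $\|u_x\|\ge1/4$.

**Step 3: choosing a level.** Let $q\ge1$ be an integer, put $N_q=\binom{k+q-1}q$, and suppose that

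$$N_q\le b^{n/10}.\tag{8}$$

Define the nonnegative, positive semidefinite kernel

$$W(x,y)=\Big\langle\frac{u_x}{\|u_x\|},\frac{u_y}{\|u_y\|}\Big\rangle^{2q}.$$

The Gram matrix of the $q$-th tensor powers of these unit vectors has unit diagonal and rank at most $N_q$. Cauchy–Schwarz applied to its eigenvalues gives Welch's inequality:

$$\sum_{x,y\in F}W(x,y)\ge|F|^2/N_q\quad\text{for every set }F\text{ of leaves}.\tag{9}$$

Let $S_t$ be the sum of $W(x,y)$ over $x,y\in E$ with $\tau(x,y)\ge t$. Each prefix has $b$ children, so positive semidefiniteness gives $S_t\le bS_{t+1}$. Also $S_n=|E|$, and (8) and (9) give $S_0/S_n\ge b^{0.8n}$. The numbers

$$a_t=1-\log_b(S_t/S_{t+1}),\qquad0\le t<n,$$

are thus nonnegative and sum to at most $0.2n$.

Call $t$ *irregular* if $a_t+\dots+a_{t+i-1}>i/2$ for some $1\le i\le n-t$. Working from left to right, cover the irregular levels by disjoint intervals of this kind. Their total length is at most $0.4n$. Hence some good level $t$ is not irregular, and it satisfies

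$$S_{t+i}\le2^{-i/2}S_t\qquad(0\le i\le n-t).\tag{10}$$

**Step 4: comparison.** At this level, multiply (7) by $W(x,y)$ and sum over all $x,y\in E$ with $\tau(x,y)\ge t$. The three terms are bounded as follows.

- The terms $W(x,y)\langle\mu_x,\mu_y\rangle$ have nonnegative sum. Indeed, the product of two positive semidefinite kernels is positive semidefinite, and we sum it over each prefix class.
- By (10), the right side sums to at most $CS_t/n$.
- By (9), applied to each prefix class, there are at most $N_qS_t$ pairs. So the pairs with $W\ge1/(2N_q)$ carry at least half of $S_t$. Each of them has $|\langle u_x,u_y\rangle|\ge\frac1{16}(2N_q)^{-1/(2q)}$.

It follows that $(2N_q)^{-1/(2q)}\le C/n$. We have shown that, for an absolute constant $c_2\in(0,1)$,

$$N_q\le b^{n/10}\quad\Longrightarrow\quad N_q\ge(c_2n^2)^q .$$

Take $q=\lfloor n\log b/(20\log n)\rfloor$, which is at least $1$ for large $n$. Then $(c_2n^2)^q\le b^{n/10}$, so $N_q\ge(c_2n^2)^q$ whether or not (8) holds. On the other hand, $N_q\le(e(1+k/q))^q$. Therefore

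$$k\ge q\,(c_2n^2/e-1)\ge c\,\frac{n^3\log b}{\log n}.\qquad∎$$

### A.5 Proof of Proposition 1

**(a)** Let $L=e^{1/(2H)}$, and encode a state by its weighted future rewards:

$$\phi(s)=\big(L^{-t}r_\pi(f_\pi^t(s))\big)_{t=0}^{k-1},\qquad g_\pi(z)=L\,(z_1,\dots,z_{k-1},0),\qquad\hat r_\pi(z)=z_0 .$$

Then $R=1$, $\varepsilon_{\rm rew}=0$ and $\varepsilon_{\rm dyn}\le L^{1-k}\|r_\pi\|_\infty$. Hence $\mathcal E\le4H\|r_\pi\|_\infty e^{-(k-1)/(2H)}$, which gives the claim.

**(b)** We use Assouad's construction. Let $\alpha\le1/4$ and $J=\lceil(2/\alpha)\log_2(1/\alpha)\rceil$. For each $j\in\mathbb Z$ take a maximal $2^j$-separated subset of $\mathcal S$. By the packing bound, it can be colored with at most $48^d$ colors so that points of equal color are more than $12\cdot2^j$ apart. For the color class $\mathcal N_{j,\chi}$ define

$$\beta_{j,\chi}(x)=\operatorname{clip}_{[0,1]}\big(2-2^{-j}\operatorname{dist}(x,\mathcal N_{j,\chi})\big),$$

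with value $0$ if the class is empty. Fix $x_*\in\mathcal S$. The encoder has one coordinate for each color $\chi$ and each residue $i$ modulo $J$:

$$\phi_{i,\chi}(x)=\sum_{j\equiv i}2^{\alpha j}\big(\beta_{j,\chi}(x)-\beta_{j,\chi}(x_*)\big).$$

Let $\delta=\|x-y\|>0$. Term $j$ contributes at most $\delta^\alpha2^{-\alpha|j-\log_2\delta|}$ to a coordinate of $\phi(x)-\phi(y)$. In each coordinate at most one term has $|j-\log_2\delta|<J/2$, and the others total at most $4\alpha\delta^\alpha$.

For a lower bound, choose $j$ with $4\cdot2^j\le\delta<8\cdot2^j$, and let $\chi$ be the color of a net point within $2^j$ of $x$. Then $\beta_{j,\chi}(x)=1$ and $\beta_{j,\chi}(y)=0$. Therefore

$$(8^{-\alpha}-4\alpha)\,\delta^\alpha\le\|\phi(x)-\phi(y)\|_\infty\le(1+4\alpha)\,\delta^\alpha .$$

Take $\alpha=c/(H\log\Lambda)$ with $c$ small. Each latent closed loop then has Lipschitz constant $(1+O(\alpha))\Lambda^\alpha\le e^{1/(2H)}$, and each latent reward is Lipschitz. McShane's theorem, applied coordinatewise, extends them to $\mathbb R^k$ with the same constants. The dimension is at most $48^dJ=O(H\log H)$. ∎
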